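\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\bbox}{\hfill $\Box$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{pf}{Proof}
\newproof{pfA}{Proof of Theorem \ref{thm:cart}}
\newproof{pfB}{Proof of Theorem \ref{thm:plane}}

\begin{document}
\begin{frontmatter}
\title{A planar $n$-link pendulum on a cart needs Lie brackets of exponential length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider a frictionless planar pendulum of $n\ge2$ point masses on massless rods, controlled by the horizontal acceleration of a cart. For all masses and lengths we exhibit a state at which the Lie brackets of the system first span the tangent space at length $L_{n+2}$, a Lucas number; for the double pendulum this length is $7$. When the pivot can also be accelerated vertically, we prove that the largest length needed over all states is exactly $2F_{n+1}$, twice a Fibonacci number.
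\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The free motion of a frictionless pendulum is recurrent, so its controllability comes down to a rank condition on Lie brackets. Caiado \cite{Caiado} takes this route for the double pendulum on a cart. She uses four brackets of length at most three and, on the set where they are dependent, infers from the Hermann--Nagano theorem that some other brackets span. That argument does not say how long these brackets are. For a chain of $n$ links, Lee, Leok and McClamroch \cite{LLM} give a criterion for linear controllability at the equilibria; at a linearly controllable equilibrium of the planar chain, length $2n$ is enough.

Here we ask whether the Hermann--Nagano step can be replaced by a list of short brackets that works at every state. It cannot. Let $F_k$ and $L_k$ be the Fibonacci and Lucas numbers, with $F_1=F_2=L_1=1$ and $L_2=3$. For $n\ge2$ point masses on a cart, and for any masses and lengths, we construct a state at which the length needed is exactly
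\[
L_{n+2}=7,\,11,\,18,\,29,\dots\qquad(n=2,3,4,5,\dots).
\]
A vertical actuator at the pivot does not remove the exponential growth. For that two-input system we solve the extremal problem completely: the maximum over all states is $2F_{n+1}$. For the cart alone we do not determine the maximum over all states.

The closest earlier result concerns the car with $n$ trailers. There the worst length is $F_{n+3}$, attained when consecutive trailers are perpendicular (S{\o}rdalen \cite{Sor}, Luca and Risler \cite{LR}, Jean \cite{Jean96}). Right angles play the same role below. The trailer system, however, is kinematic, driftless and triangular, whereas the pendulum has a drift and each link acts on all the others. For polynomial vector fields of bounded degree, Gabrielov \cite{Gab} has a general upper bound that is exponential in the square of the dimension. We know of no earlier superlinear lower bound, or sharp upper bound, for the $n$-link pendulum. Our upper bound uses the module description of linear systems due to Fliess \cite{Fliess} and the flatness of a suspended chain \cite{FLMR,Murray}. The new ingredient is a recursion for the elementary divisors of a sequence of lattices attached to the links.

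Section \ref{sec:model} gives the equations of motion, and Section \ref{sec:tools} two standard tests for the length of brackets. The theorems are stated and proved in Section \ref{sec:main}. Section \ref{sec:end} discusses their scope.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inverted $n$-link pendulum on a cart}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $P_0$ be the pivot and $P_k=P_{k-1}+r_ke_k$, $1\le k\le n$, the position of a point mass $m_k=1/\mu_k>0$. Here $r_k>0$ is the length of a massless rod, $\theta_k$ is its angle from the upward vertical, $\omega_k=\dot\theta_k$, and
\[
e_k=(\sin\theta_k,\cos\theta_k),\qquad \nu_k=(\cos\theta_k,-\sin\theta_k).
\]
Let $g>0$ be the acceleration of gravity and put $a_k=\ddot P_k+(0,g)$. The control is $\ddot P_0=(u_1,u_2)$, so $a_0=(u_1,g+u_2)$. If $T_k$ is the tension in rod $k$ and $T_{n+1}=0$, then
\begin{equation}\label{eq:newton}
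a_k=\mu_k(T_{k+1}e_{k+1}-T_ke_k),\qquad a_k-a_{k-1}=r_k\ddot e_k,\qquad 1\le k\le n.
\end{equation}
Write $c_k=\cos(\theta_{k+1}-\theta_k)$ and $\sigma_k=\sin(\theta_{k+1}-\theta_k)$. Since $\ddot e_k=\dot\omega_k\nu_k-\omega_k^2e_k$, projection on $\nu_k$ and $e_k$ gives, for $k\ge2$,
\begin{align}
r_k\dot\omega_k&=\mu_k\sigma_kT_{k+1}-\mu_{k-1}\sigma_{k-1}T_{k-1},\label{eq:om}\\
(\mu_{k-1}+\mu_k)T_k&=\mu_kc_kT_{k+1}+\mu_{k-1}c_{k-1}T_{k-1}+r_k\omega_k^2,\label{eq:T}
\end{align}
and for the first link
\begin{equation}\label{eq:first}
r_1\dot\omega_1=\mu_1\sigma_1T_2-a_0\cdot\nu_1,\qquad
\mu_1T_1=\mu_1c_1T_2+r_1\omega_1^2-a_0\cdot e_1.
\end{equation}

The linear system for the tensions has the matrix of the positive definite form $\sum_k\mu_k|T_{k+1}e_{k+1}-T_ke_k|^2$. Hence the tensions are analytic in the state $z=(\theta,\omega)$ and affine in the control, and we obtain an analytic system
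\begin{equation}\label{eq:sys}
\dot z=f(z)+u_1h_1(z)+u_2h_2(z).
\end{equation}
We call \eqref{eq:sys} the \emph{two-input system}. The \emph{cart system} is the one with $u_2=0$.

The principal submatrices of the tension matrix are also positive definite. Solving \eqref{eq:T} for the indices greater than $k$, where $1\le k<n$, we get the following property.
\begin{itemize}
\item[(T)] The tensions $T_{k+1},\dots,T_n$ are linear combinations of $\omega_{k+1}^2,\dots,\omega_n^2$ and $c_kT_k$, with coefficients analytic in $\theta_{k+1},\dots,\theta_n$. The coefficient of $c_kT_k$ in $T_{k+1}$ is positive.
\end{itemize}

For $n=2$ the cart system is the mechanism described in \cite{Caiado}. In the equations printed there the control enters through generalized forces $m_iu$, whereas an accelerating cart exerts generalized forces proportional to $u\cos\theta_i$. Our statements concern the mechanical equations \eqref{eq:newton}, not that printed control field.

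%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical results on the length of brackets}\label{sec:tools}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Consider an analytic system $\dot z=f+Hu$, where $H$ has columns $h_i$. The fields $f,h_i$ have length $1$, and lengths add under the Lie bracket. The \emph{degree of nonholonomy} $D(z_0)$ is the least $d$ such that the brackets of length at most $d$ span the tangent space at $z_0$; it is $\infty$ if there is no such $d$. We write $D_1$ for the cart system and $D_2$ for the two-input system. The two lemmas below are standard (see \cite{Jean12} for background), and we prove them in the form we need.

The symbol $O(t^d)$ refers to $t\to0^+$ along trajectories starting at $z_0$, uniformly over measurable controls bounded by any given constant.

\begin{lemma}\label{lem:low}
If $\psi$ is analytic, $d\psi(z_0)\ne0$ and $\psi(z(t))-\psi(z_0)=O(t^d)$, then $D(z_0)\ge d$.
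\end{lemma}

\begin{pf}
Let $1\le j<d$, and follow fields $Z_1,\dots,Z_j$ of the form $f+Hu$, with $u$ constant, for times $t_1,\dots,t_j\ge0$. The increment of $\psi$ is $O((t_1+\dots+t_j)^d)$, so its mixed derivative $Z_1\cdots Z_j\psi(z_0)$ vanishes. By multilinearity the same holds for $Z_l\in\{f,h_i\}$. Thus $d\psi(z_0)$ annihilates every bracket of length less than $d$.\bbox
\end{pf}

For upper bounds we take a polynomial $u(s)$, apply the control $u(t/\e)$ and use the time $s=t/\e\in[0,1]$. With a prime for $d/ds$, we have $z'=\e(f+Hu)$ and $z(0)=z_0$. The solution is analytic in $\e$ near $0$. By Picard iteration, its Taylor coefficients are polynomials in $s$ and in the coefficients of $u$. We regard all quantities along it as elements of $\R[s][[\e]]$. An estimate $O(t^d)$ then becomes divisibility by $\e^d$ for every $u$, so it can be differentiated with respect to $u$.

Let $A$ be the Jacobian of $f+Hu$ with respect to $z$ along this solution. The variational and adjoint equations are
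\begin{equation}\label{eq:var}
\delta z'=\e(A\,\delta z+H\,\delta u),\qquad \lambda'=-\e\lambda A.
\end{equation}

\begin{lemma}\label{lem:adj}
If $\lambda(0)=\lambda_0$ annihilates all brackets of length at most $d$ at $z_0$, then
\[
(\lambda\,\delta z)'=\e\lambda H\,\delta u\qquad\text{and}\qquad \e\lambda H\equiv0\pmod{\e^{d+1}}.
\]
\end{lemma}

\begin{pf}
The identity follows from \eqref{eq:var}. For any field $Z$ we have $(\lambda Z)'=\e\lambda([f,Z]+\sum u_i[h_i,Z])$. By descending induction on $j=d+1,\dots,1$, the series $\lambda Z$ is divisible by $\e^{d+1-j}$ whenever $Z$ is a bracket of length $j$. Take $Z=h_i$.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bracket length analysis}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For $n\ge2$ let $z_*$ be the state
\begin{equation}\label{eq:zstar}
\theta_k=\begin{cases}0,&k\text{ odd and }k<n,\\ \pi/2,&\text{otherwise,}\end{cases}
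\qquad \omega_1=\Omega:=\sqrt{g/r_1},\qquad \omega_2=\dots=\omega_n=0.
\end{equation}
The links form a rising staircase that ends with a horizontal link. The first link passes through the upright position at the speed for which all tensions vanish.

\begin{theorem}\label{thm:cart}
For every $n\ge2$ and all masses and lengths, $D_1(z_*)=L_{n+2}$.
\end{theorem}

\begin{theorem}\label{thm:plane}
For every $n\ge1$ and all masses and lengths, $\max_zD_2(z)=2F_{n+1}$.
\end{theorem}

We start with the lower bounds. The matching upper bounds are Lemmas \ref{lem:upcart} and \ref{lem:upplane} at the end of the section. Put $\gamma_k=\theta_k(t)-\theta_k(0)$.

\begin{lemma}\label{lem:stair}
Let $1\le p\le n$, and suppose that $c_1=\dots=c_{p-1}=0$ and $\omega_2=\dots=\omega_n=0$ at $z_0$. Let $1\le w_0\le w_1$ and $w_1\ge2$ be such that $\gamma_1=O(t^{w_0})$ and all tensions are $O(t^{w_1-2})$. Define $w_{k+1}=w_k+w_{k-1}$. Then, for $1\le k\le p$,
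\[
\gamma_k=O(t^{w_{k-1}}),\qquad T_j=O(t^{w_k-2})\ \ (j\ge k),\qquad \omega_j=O(t^{w_k-1})\ \ (j>k).
\]
If moreover $p=n-1$ and $\sigma_{n-1}=0$ at $z_0$, then $\gamma_n=O(t^{w_n})$.
\end{lemma}

\begin{pf}
Suppose that the first two estimates hold for $k$, as they do for $k=1$. The third then follows from \eqref{eq:om}. If $k<n$, it gives $\gamma_{k+1}=O(t^{w_k})$ and $\gamma_{k+1}-\gamma_k=O(t^{w_{k-1}})$.

If $k<p$, then $c_k=\pm\sin(\gamma_{k+1}-\gamma_k)$, so $c_kT_k=O(t^{w_{k+1}-2})$. For $j>k$ we have $\omega_j^2=O(t^{2w_k-2})$, and $2w_k\ge w_{k+1}$. By (T), $T_j=O(t^{w_{k+1}-2})$ for $j>k$, which completes the induction.

In the last case $\sigma_{n-1}=\pm\sin(\gamma_n-\gamma_{n-1})$, and hence $r_n\dot\omega_n=-\mu_{n-1}\sigma_{n-1}T_{n-1}=O(t^{w_n-2})$.\bbox
\end{pf}

\begin{pfA}
Along trajectories of the cart system from $z_*$,
\[
r_1\omega_1^2-a_0\cdot e_1=r_1\omega_1^2-u_1\sin\theta_1-g\cos\theta_1=O(t).
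\]
Therefore all tensions are $O(t)$. Lemma \ref{lem:stair} applies with $w_0=1$ and $w_1=3$, that is, $w_k=L_{k+1}$. Here $p=n$ if $n$ is even and $p=n-1$ if $n$ is odd.

Let $Y=\sum r_k\cos\theta_k$ be the height of $P_n$ above the track. By \eqref{eq:newton},
\begin{equation}\label{eq:Y}
\ddot Y+g=\mu_nT_n\sin\gamma_n=O(t^{w_{n+1}-2}).
\end{equation}
Indeed, the exponents for $(T_n,\gamma_n)$ are $(w_n-2,w_{n-1})$ for even $n$ and $(w_{n-1}-2,w_n)$ for odd $n$.

Now $\psi=gY+\frac12\dot Y^2$ is a function of the state, and $\dot Y=0$ at $z_*$. Thus $\dot\psi=\dot Y(\ddot Y+g)=O(t^{w_{n+1}-1})$, while $\p\psi/\p\theta_n=-gr_n\ne0$ at $z_*$. Lemma \ref{lem:low} gives $D_1(z_*)\ge w_{n+1}=L_{n+2}$. The reverse inequality is Lemma \ref{lem:upcart}.\bbox
\end{pfA}

\begin{pfB}
For $n\ge2$ take a state of rest with $c_1=\dots=c_{n-2}=0$ and $\sigma_{n-1}=0$. Lemma \ref{lem:stair} applies with $p=n-1$ and $w_0=w_1=2$, and gives $\gamma_n=O(t^{2F_{n+1}})$. For $n=1$ this estimate holds at any state of rest. Lemma \ref{lem:low} with $\psi=\theta_n$ gives $D_2\ge2F_{n+1}$ at that state. The upper bound is Lemma \ref{lem:upplane}.\bbox
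\end{pfB}

For identical links, the decay along a staircase holds on a time interval that does not depend on $n$.

\begin{proposition}\label{prop:unif}
Let all masses be equal and all lengths be $r$. Suppose that the pendulum starts at rest with consecutive links perpendicular, and that $|a_0|\le W$. Then
\[
|\gamma_k(t)|\le\tfrac14\,(12\,Wt^2/r)^{F_k},\qquad 1\le k\le n,\quad 0\le t\le\tfrac16\sqrt{r/W}.
\]
\end{proposition}

\begin{pf}
Choose units with $m_k=r=W=1$. As long as all $|c_k|\le\frac14$ and $|\omega_k|\le1$, the equation for the tension of largest modulus gives $|T_j|\le\frac83$ for all $j$. Then $|\dot\omega_j|\le\frac{16}3$, $|\gamma_j|\le3t^2$ and $|c_j|\le6t^2$. By continuity these bounds hold for all $t\le\frac16$.

Fix such a $t>0$ and put $B_k=\frac14(12t^2)^{F_{k+1}}$. Then $B_0=B_1=3t^2$ and $B_{k+1}=4B_kB_{k-1}\le B_k$. We claim that $|\gamma_j|\le B_{k-1}$ and $t^2|T_j|\le B_k$ on $[0,t]$ for $j\ge k$. This holds for $k=1$. If it holds for $k<n$, then \eqref{eq:om} gives $|\omega_j|\le2B_k/t$ and $|\gamma_j|\le B_k$ for $j>k$. Also $|c_k|\le2B_{k-1}$. By \eqref{eq:T},
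\[
\tfrac32\,t^2\max_{j>k}|T_j|\le4B_k^2+2B_{k-1}B_k\le\tfrac32B_{k+1},
\]
so the claim holds for $k+1$.\bbox
\end{pf}

We turn to the upper bounds. At $z_*$ we compute the leading terms of a system of coordinates and show that their variations are independent.

\begin{lemma}\label{lem:upcart}
$D_1(z_*)\le L_{n+2}$.
\end{lemma}

\begin{pf}
Keep $p$ and $w_k$ as in the proof of Theorem \ref{thm:cart}, and write $u=u_1$.

\emph{Step 1: leading terms.} Define, with zero initial data,
\[
\ddot X=u,\qquad x_0=t,\qquad x_1=tX,\qquad \ddot x_{k+1}=x_{k-1}\ddot x_k\quad(1\le k\le n),
\]
except that for odd $n$ the last equation is $\ddot x_{n+1}=x_n\ddot x_{n-1}$. Give $X$ weight $2$ and $x_k$ weight $w_k$; a time derivative lowers the weight by one. If $x$ has weight $d$, write $\xi\simeq x$ when $\xi=Cx+O(t^{d+1})$ with a constant $C\ne0$.

By \eqref{eq:first}, $r_1\dot\omega_1=-u+O(t)$. Hence
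\[
\omega_1=\Omega-\dot X/r_1+O(t^2),\qquad \theta_1=\Omega t-X/r_1+O(t^3),
\]
and $\mu_1T_1=-\Omega(2\dot X+tu)+O(t^2)$. Thus
\begin{equation}\label{eq:lead}
\gamma_k\simeq x_{k-1},\qquad T_k\simeq\ddot x_k
\end{equation}
holds for $k=1$.

Suppose that \eqref{eq:lead} holds for some $k<p$. By Lemma \ref{lem:stair}, $T_{k+2}=O(t^{w_{k+1}-2})$, so \eqref{eq:om} gives $\dot\omega_{k+1}\simeq\ddot x_k$ and $\gamma_{k+1}\simeq x_k$. Since $w_k>w_{k-1}$, we have $c_k\simeq x_{k-1}$ and $2w_k>w_{k+1}$. Then (T) gives $T_{k+1}\simeq\ddot x_{k+1}$. So \eqref{eq:lead} holds for all $k\le p$.

For odd $n$ we also have $\sigma_{n-1}\simeq x_{n-2}$, and \eqref{eq:om}--\eqref{eq:T} give $\dot\omega_n\simeq\ddot x_n$ and $T_n\simeq\ddot x_{n-1}$. For either parity, \eqref{eq:Y} gives $\ddot Y+g\simeq\ddot x_{n+1}$.

\emph{Step 2: coordinates.} Since $\p Y/\p\theta_2=-r_2$ at $z_*$, we may use $(Y,\dot Y)$ as coordinates in place of $(\theta_2,\omega_2)$.

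For $n\ge4$ we also replace $\omega_3$, because its leading term $\dot x_2=t^2\dot X$ is determined by that of $\omega_1$. In this case $T_2=O(t^2)$, $T_3,T_4=O(t^5)$, $\omega_2=O(t^2)$, $c_1=\theta_1+O(t^3)$ and $\sigma_2=-1+O(t^6)$. So \eqref{eq:om}--\eqref{eq:T} give
\[
\dot\omega_3=\kappa\,\theta_1\,\mu_1T_1/r_1+O(t^4),\qquad \kappa=\frac{r_1\mu_2}{r_3(\mu_1+\mu_2)}.
\]
By \eqref{eq:first}, $u=-r_1\dot\omega_1+g\theta_1+O(t^2)$, and therefore
\[
\mu_1T_1/r_1=\omega_1^2+\theta_1\dot\omega_1-\Omega^2-\tfrac12\Omega^2\theta_1^2+O(t^3).
\]
It follows that $J=\omega_3-\kappa\,[\theta_1^2(\omega_1-\Omega)-\frac18\Omega\theta_1^4]$ satisfies
\[
\dot J=-\kappa\,\theta_1(\omega_1-\Omega)^2+O(t^4).
\]
Hence $J\simeq\int_0^tt\dot X^2\,dt$, which has weight $4$. We use $J$ in place of $\omega_3$.

We now have coordinates $\zeta_1,\dots,\zeta_{2n}$ at $z_*$. After subtracting functions of $t$ alone, their leading terms are distinct members of the list
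\begin{equation}\label{eq:list}
X,\qquad \dot X,\qquad x_2,\qquad \int_0^t t\dot X^2\,dt,\qquad x_k,\ \dot x_k\quad(3\le k\le n+1).
\end{equation}
Their weights $d_i$ are at most $w_{n+1}$.

\emph{Step 3: independence.} In the time $s$, a member of \eqref{eq:list} of weight $d$ is $\e^d$ times the same expression in $s$. Take $u=6s$, so that $X=s^3$, and vary the control so that $\delta X=s^{N+3}$, where $N\ge0$ is an integer. Then $x_k$ is a positive multiple of $s^{q_k}$, where $q_0=1$, $q_1=4$ and $q_{k+1}=q_k+q_{k-1}$. The variations are $\delta x_k=\rho_k(N)s^Nx_k$ and $\delta x_k''=\eta_k(N)s^Nx_k''$, where $\rho_0=0$ and
\[
\eta_1=\frac{(N+4)(N+3)}{12},\qquad
\rho_k=\frac{q_k(q_k-1)\,\eta_k}{(N+q_k)(N+q_k-1)},\qquad
\eta_{k+1}=\eta_k+\rho_{k-1}.
\]
For odd $n$ the last relation is $\eta_{n+1}=\eta_{n-1}+\rho_n$. By induction on $k\ge2$, the rational function $\eta_k$ is finite and positive for real $N<-q_{k-1}$, and so is $\rho_k$ for $N<-q_k$.

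The variation of each member of \eqref{eq:list} is $s^{N+l}R(N)$ for some integer $l$ and rational function $R$. Up to nonzero constants, these functions are
\[
1,\qquad N+3,\qquad \frac{N+3}{N+5},\qquad \frac{N+3}{N+6},\qquad \rho_k,\ (N+q_k)\rho_k\quad(3\le k\le n+1).
\]
For $k\ge3$ we have $1-q_k<-q_{k-1}$. So, apart from the two polynomials, these functions have the distinct smallest poles $-5,\,-6,\,-q_k,\,1-q_k$, where $q_3=9$, $q_4=14,\dots$. Hence they are linearly independent over $\R$. We conclude that
\[
\delta\zeta_i\equiv\e^{d_i}s^{N+l_i}R_i(N)\pmod{\e^{d_i+1}},
\]
with $R_1,\dots,R_{2n}$ linearly independent.

Suppose that $\lambda_0\ne0$ annihilates all brackets of length at most $w_{n+1}$. Write $\lambda=\sum_{i=1}^{2n}\lambda_i\,d\zeta_i$, and let $v$ be the least order in $\e$ of the series $\e^{d_i}\lambda_i$. Then $v\le w_{n+1}$. The coefficient of $\e^v$ in $\lambda\,\delta z$ is $s^N\sum_i\pi_i(s)R_i(N)$, where the polynomials $\pi_i$ do not depend on $N$ and are not all zero. By Lemma \ref{lem:adj} it vanishes for every $N\ge0$. This contradicts the independence of the $R_i$.\bbox
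\end{pf}

At an arbitrary state no such computation is available. For the two-input system we replace it by an argument that is the same at all states.

\begin{lemma}\label{lem:upplane}
$D_2(z_0)\le2F_{n+1}$ for every state $z_0$.
\end{lemma}

\begin{pf}
Put $S_k=\e^2T_k$ and $b_k=\e^2a_k$. Let $\tau_k\in[2,\infty]$ be the least order of $S_k$ in $\e$ over all polynomial controls. Among controls of a sufficiently large fixed degree, those that fail to attain a finite $\tau_k$ form a proper algebraic subset. We can therefore fix one control that attains all the finite $\tau_k$, and we linearize along it.

\emph{Step 1: algebraic setting.} Let $\D$ be the skew field of Laurent series $\sum_{j\ge j_0}s^jR_j(N)$, with $R_j\in\R(N)$ and multiplication rule $R(N)s=sR(N+1)$. It contains $\R((s))$ and the elements
\[
\p=s^{-1}N,\qquad \p^{-1}=s(N+1)^{-1}.
\]
A finite sum acts on the monomials $s^l$, for large $l$, by $s^jR(N):s^l\mapsto R(l)s^{l+j}$. It is zero if it kills all of them. Under this action $\p$ is $d/ds$ and $\p^{-1}$ is $\int_0^s$. Since $s^j\p^j=N(N-1)\cdots(N-j+1)$, the powers of $\p$ are left linearly independent over $\R((s))$. With $\e$ central, put
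\[
\cO=\D[[\e]],\qquad \cK_0=\R((s))[[\e]],\qquad \cK=\R((s))((\e)).
\]
All modules are left modules.

Let $\cM$ be the $\cK$-vector space whose basis consists of the symbols $\delta\theta_k$, $\delta\omega_k$ and $\p^j\delta u_i$, $j\ge0$. Let $\cM_0$ be the $\cK_0$-span of this basis. The Leibniz rule and the variational equation in \eqref{eq:var} make $\cM$ a $\cK[\p]$-module, and $\p\cM_0\subset\cM_0$. By the chain rule, an analytic function $G$ of $(z,u,\e)$ has a variation $\delta G\in\cM_0$, and $\delta$ commutes with the time derivative. Thus \eqref{eq:newton} gives the identities in $\cM$
\begin{align}
\delta b_k-\delta b_{k-1}&=r_k\,\p^2(\nu_k\,\delta\theta_k),\label{eq:link}\\
-\sum_{j\ge k}m_j\,\delta b_j&=e_k\,\delta S_k+S_k\nu_k\,\delta\theta_k.\label{eq:force}
\end{align}

Define a $\cK[\p]$-linear map $\iota:\cM\to\D((\e))^2$ as follows. It sends $\delta u_1,\delta u_2$ to the standard basis, and the components of $\delta z$ to the rows of
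\[
\sum_{j\ge0}(\e\p^{-1}A)^j\,\e\p^{-1}H.
\]
This series solves the variational equation, so $\iota$ is well defined, and $\iota\cM_0\subset\cO^2$. Each coefficient of $\iota\,\delta G$, as a series in $\e$, is a pair of finite sums. Applied to a variation of the control by a monomial of high degree, it gives the corresponding coefficient of the actual variation of $G$. Consequently,
\begin{equation}\label{eq:indep}
\iota\,\delta G\in\e^\tau\cO^2\quad\text{if $G$ modulo $\e^\tau$ is the same for all polynomial controls.}
\end{equation}

\emph{Step 2: the lattices.} For $0\le k\le n$, let $\Lambda_k\subset\cO^2$ be the $\cO$-module generated by the images under $\iota$ of the components of $\delta b_k,\dots,\delta b_n$. Since $\delta b_0=\e^2\delta u$ and $b_j=\e^2a_j$, we have $\Lambda_0=\e^2\cO^2$. We claim that, for $1\le k\le n$,
\begin{equation}\label{eq:three}
\Lambda_{k-1}=\Lambda_k+\cO\,\iota\,\delta\theta_k,\qquad
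S_k\,\iota\,\delta\theta_k\in\Lambda_k,\qquad
\Lambda_k\subset\e^{\tau_k}\cO^2,
\end{equation}
where $\e^\infty=0$.

The first relation follows from \eqref{eq:link}, because $\p$ is a unit of $\cO$ and $\nu_k\cdot\nu_k=1$. The second is the scalar product of \eqref{eq:force} with $\nu_k$.

For the third, note that $c_kT_k=T_ke_k\cdot e_{k+1}$ and $\sigma_kT_k=-T_ke_k\cdot\nu_{k+1}$. By (T) and \eqref{eq:om}, the tail $\tilde z=(\theta_j,\omega_j)_{j>k}$ obeys an analytic control-affine system whose only input is the vector $T_ke_k$. By (T) and \eqref{eq:newton}, the vectors $a_k,\dots,a_n$ are analytic in $\tilde z$ and affine in that input. (For $k=n$ the tail is empty.) For every polynomial control the input is divisible by $\e^{\tau_k-2}$. So $\tilde z$ and $a_k,\dots,a_n$ agree modulo $\e^{\tau_k-2}$ with their values for zero input, which do not depend on the control. Now apply \eqref{eq:indep} to $b_k,\dots,b_n$.

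\emph{Step 3: the Fibonacci recursion.} A submodule $\Lambda\subset\cO^2$ of finite codimension over $\D$ has a basis $\e^\alpha v_1,\e^\beta v_2$, where $v_1,v_2$ is a basis of $\cO^2$ and $\alpha\le\beta$. To see this, choose $\e^\alpha v_1\in\Lambda$ of least order $\alpha$ and complete $v_1$ to a basis; then $\Lambda=\cO\e^\alpha v_1\oplus(\Lambda\cap\cO v_2)$. In particular,
\[
\e^\beta\cO^2\subset\Lambda,\qquad \dim_\D\cO^2/\Lambda=\alpha+\beta,\qquad \dim_\D\Lambda/\e\Lambda=2.
\]

The exponents of $\Lambda_0$ are $\alpha_0=\beta_0=2$. Suppose that $\Lambda_{k-1}$ has finite codimension and exponents $\alpha_{k-1}\le\beta_{k-1}$. By \eqref{eq:three}, the quotient $\Lambda_{k-1}/\Lambda_k$ is cyclic, so $\Lambda_k\not\subset\e\Lambda_{k-1}$. Hence $\Lambda_k\not\subset\e^{\beta_{k-1}+1}\cO^2$. The least order $\alpha_k$ of an element of $\Lambda_k$ therefore satisfies
\[
\tau_k\le\alpha_k\le\beta_{k-1}.
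\]
In particular $\tau_k$ is finite. By our choice of control, $S_k$ is $\e^{\tau_k}$ times a unit of $\cK_0$. So the cyclic module $\Lambda_{k-1}/\Lambda_k$ is killed by $\e^{\tau_k}$, and its dimension is at most $\tau_k$. Thus $\Lambda_k$ has finite codimension, and
\[
\alpha_k+\beta_k\le\alpha_{k-1}+\beta_{k-1}+\tau_k.
\]
The last two displays give $\alpha_k\le\beta_{k-1}$ and $\beta_k\le\alpha_{k-1}+\beta_{k-1}$. By induction, $\alpha_k\le2F_{k+1}$ and $\beta_k\le2F_{k+2}$. With $d=2F_{n+1}$ we obtain
\begin{equation}\label{eq:contain}
\e^d\cO^2\subset\Lambda_{n-1}.
\end{equation}

\emph{Step 4: from lattices to brackets.} Put $y_1=\delta S_n$ and $y_2=\delta\theta_n$; both lie in $\cM_0$. By \eqref{eq:force} and \eqref{eq:three} with $k=n$, the elements $\iota y_1,\iota y_2$ generate $\Lambda_{n-1}$. By \eqref{eq:contain}, they form a basis of $\D((\e))^2$.

The module $\cK[\p]y_1+\cK[\p]y_2$ contains the components of $\delta b_n$. If it contains those of $\delta b_k,\dots,\delta b_n$, then it contains $\delta\theta_k$ by \eqref{eq:force}, since $S_k\ne0$. It then contains the components of $\delta b_{k-1}$ by \eqref{eq:link}. So it contains every $\delta\theta_k$ and every $\delta\omega_k=\e^{-1}\p\,\delta\theta_k$.

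Let $\lambda_0$ annihilate all brackets of length at most $d$ at $z_0$, and put $\ell=\lambda\,\delta z\in\cM$. By the previous paragraph,
\[
\ell=Q_1y_1+Q_2y_2,\qquad Q_1,Q_2\in\cK[\p].
\]
By Lemma \ref{lem:adj} and \eqref{eq:contain},
\[
\iota\ell=\p^{-1}\e\lambda H\in\e^{d+1}\cO^2\subset\e\Lambda_{n-1}.
\]
Comparing coordinates in the basis $\iota y_1,\iota y_2$, we get $Q_1,Q_2\in\e\cO$. As the powers of $\p$ are independent over $\R((s))$, the coefficients of $Q_1$ and $Q_2$ lie in $\e\cK_0$. Hence $\ell\in\e\cM_0$. The components of $\lambda$ are coordinates of $\ell$ in the basis of $\cM_0$, so they are divisible by $\e$. Since $\lambda\equiv\lambda_0\pmod\e$, we conclude that $\lambda_0=0$.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Multiplying $f$ and $h_1$ by a positive function, as in \cite{Caiado}, does not change the span of the brackets up to a given length. For the double pendulum on a cart, call these multiples $X_1,X_2$ and form the family $X_1,X_2,[X_1,X_2],[X_2,[X_1,X_2]]$ used there. By Theorem \ref{thm:cart}, this family still fails to span at $z_*$ after all brackets of length at most six are added, and length seven suffices at that state. No restriction on the masses or lengths avoids this.

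The lower bound for the cart persists if the position and velocity of the cart are added to the state, or if the input is a force on a cart of positive mass. A bounded force produces a bounded acceleration for short times, so Lemma \ref{lem:low} applies to the same function $\psi$.

The proof of Lemma \ref{lem:upplane} needs both inputs, because the lattices must have rank two. For the cart we have shown that $\sup_zD_1(z)\ge L_{n+2}$. Whether equality holds is left open.

\end{document}
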